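# Content-Style Learning under Unknown Latent Dimensions: The Exact Reach of Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrestha and Fu (2025) proposed to learn content and style without knowing their dimensions. Their criterion over-parameterizes both codes, matches the content distributions across domains, and minimizes the expected number of nonzero style coordinates. We determine what this criterion computes when the domains vary sufficiently. Over differentiable injective encoders, the class for which it was proposed, its infimum is **one**, whatever the true style dimension $d_S$ is. The infimum is approached by $C^\infty$ encoders with a constant content code. For $C^\beta$ encoders with $\alpha$-Hölder decoders, the infimum is exactly $d_S$ if $\alpha\beta\ge1$, and $\lceil\alpha d_S\rceil$ otherwise. With $D$ latent dimensions in total, sparsity robustly keeps content out of the style code if and only if $\alpha\beta\ge1$ or $\alpha>1-1/D$. All endpoint cases are included. To settle them, we prove that space-filling maps of critical Hölder exponent can be chosen to have a nearly optimal Hölder right inverse on a set of positive volume.

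## 1 Introduction

Data from several domains are often described by a *content* variable, whose law is common to all domains, and a *style* variable, whose law changes. Separating the two from unaligned samples supports domain translation, controlled generation and domain adaptation. Most identifiability guarantees for this task take the latent dimensions as given (Kong et al., 2022; Xie et al., 2023; Li et al., 2023).

Shrestha and Fu (2025) suggested a way around this requirement. A style code with spare coordinates can absorb the content, so they charge for each active style coordinate. Their analysis rests on a count: storing the style needs $d_S$ active coordinates, and storing any content as well needs more.

**Challenges.** This count is natural for diffeomorphisms. An injective differentiable encoder, however, can degenerate on a set of large probability, and an expected $\ell_0$ penalty charges little for what happens outside that set. It is unclear how much regularity makes the count valid, and whether the encoder or the decoder must supply it. Space-filling maps do not answer this, because they are not injective and have no continuous right inverse.

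**Contributions.**

*(i) Collapse of the Sparsity Criterion.* For any number of domains, there are exactly feasible $C^\infty$ injective encoders that put all information in the style code and use at most $1+\varepsilon$ active coordinates on average. Under a standard variability condition with $d_S\ge2$, the criterion has no minimizer.

*(ii) Exact Value and Sharp Identifiability Threshold.* We compute the optimal value for every encoder smoothness $\beta\ge1$ and decoder exponent $\alpha\le1$. We also characterize the pairs $(\alpha,\beta)$ for which every encoder nearly as sparse as the truth identifies the style.

*(iii) Optimal Lossless Sparse Embeddings.* We construct the extremal encoders, including at the critical exponents. This also gives the exact sparsity of lossless autoencoders on a single domain.

**Notation.** We write $\dim$ for Hausdorff dimension and $|A|$ for the Lebesgue measure of a set. Appendix A contains the remaining conventions.

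## 2 Background

**Content-Style Model.** For $n=1,\dots,N$, let

$$c\sim p_c,\qquad s^{(n)}\sim p_n,\qquad x^{(n)}=g(c,s^{(n)}),\tag{1}$$

with $c$ independent of $s^{(n)}$. The supports $\mathcal C\subseteq\mathbb R^{d_C}$ and $\mathcal S\subseteq\mathbb R^{d_S}$ are closed convex sets with nonempty interior, such as boxes or whole spaces, and $d_C,d_S\ge1$. The densities are continuous and positive on these sets. Put $D=d_C+d_S$, $\mathcal Z=\mathcal C\times\mathcal S$ and $\mathcal X=g(\mathcal Z)$. The generator $g:\mathbb R^D\to\mathbb R^d$ is $C^\infty$ and has a $C^\infty$ left inverse $g^\dagger$.

**Sparse Latent Distribution Matching.** An encoder $f=(f_C,f_S):\mathbb R^d\to\mathbb R^{\hat d_C}\times\mathbb R^{\hat d_S}$ is *feasible* if:

- it is injective on $\mathcal X$;
- the law of $f_C(x^{(n)})$ does not depend on $n$;
- $f_C(x^{(n)})$ and $f_S(x^{(n)})$ are independent for each $n$.

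Up to the factor $1/N$, the criterion of Shrestha and Fu is

$$\underset{f\ \text{feasible}}{\text{minimize}}\quad J(f)=\frac1N\sum_{n=1}^N\mathbb E\,\|f_S(x^{(n)})\|_0 .\tag{2}$$

The true encoder, which is $g^\dagger$ padded with zeros, has cost $d_S$. We say that $f$ *identifies the style* if $f_S(g(c,s))=\delta(s)$ on $\mathcal Z$ for an injective $\delta$.

**The Regularity Challenge.** For $\alpha\in(0,1]$ and $\beta\in[1,\infty]$, let $\mathcal F(\alpha,\beta)$ consist of the $C^\beta$ encoders that have an $\alpha$-Hölder decoder. A decoder is a map $q:\mathbb R^{\hat d_C+\hat d_S}\to\mathbb R^d$ with $q\circ f=\mathrm{id}$ on $\mathcal X$. Hölder conditions are required only on bounded sets, with arbitrary constants, and $\beta=1$ includes Lipschitz encoders. We ask for which of these classes Problem (2) does its job.

## 3 Main Result

Our constructions work for every model (1). The lower bounds need the domains to vary. Let $L=(p_2/p_1,\dots,p_N/p_1)$.

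**Assumption 3.1 (Ratio Variability).** Almost every $s\in\mathcal S$ has a neighborhood on which $L$ is injective.

This follows from the linear independence condition of Li et al. (2023). It holds, for example, for $d_S+1$ Gaussian styles with a common covariance and affinely independent means. Appendix B explains why it replaces the variability assumption of Shrestha and Fu.

### 3.1 Warm Up: Differentiable Injective Encoders

**Theorem 3.2 (Collapse).** *Let $\hat d_S\ge D+2$.*

*(a) For every model (1) and $\varepsilon>0$, there is a feasible $C^\infty$ encoder with $f_C\equiv0$ and $J(f)\le1+\varepsilon$.*

*(b) If Assumption 3.1 holds and $d_S\ge2$, every feasible differentiable encoder has $J(f)>1$. Hence the infimum of (2) over differentiable encoders is $1$ and is not attained.*

The proof is in Appendix C. A constant content code is the degenerate solution that sparsity was introduced to exclude. For $d_S\ge2$, such a solution can be strictly cheaper than the truth.

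### 3.2 The Exact Value of the Criterion

Let $V(\alpha,\beta)$ be the infimum of (2) over $\mathcal F(\alpha,\beta)$.

**Theorem 3.3 (Optimal Value).** *Suppose that Assumption 3.1 holds, $\hat d_C\ge d_C$ and $\hat d_S\ge5D$. Then*

$$V(\alpha,\beta)=\begin{cases}d_S,&\alpha\beta\ge1,\\[2pt] \lceil\alpha d_S\rceil,&\alpha\beta<1.\end{cases}$$

*The infimum is attained if and only if it equals $d_S$. In that case every minimizer identifies the style.*

Encoder smoothness therefore has an all-or-nothing effect. Increasing $\beta$ changes nothing until $\beta=1/\alpha$, where the value jumps to the true dimension.

### 3.3 The Threshold for Content Leakage

A useful guarantee should survive a small optimization error. The next theorem says when it does.

**Theorem 3.4 (Leakage Threshold).**

*(a) Suppose that Assumption 3.1 holds and*

$$\alpha\beta\ge1\qquad\text{or}\qquad\alpha>1-1/D.\tag{3}$$

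*Then every feasible $f\in\mathcal F(\alpha,\beta)$ with $J(f)<d_S+1$ identifies the style. Moreover, for each $s$, the map $c\mapsto f_C(g(c,s))$ is a homeomorphism onto a set that does not depend on $s$.*

*(b) Suppose that $\alpha\beta<1$, $\hat d_C\ge d_C$ and $\hat d_S\ge5D$. In any model (1), split $c=(c',c'')$ into independent blocks with $c'\in\mathbb R^{d'}$. Either block may be empty. For every $\varepsilon>0$, there is a feasible $f\in\mathcal F(\alpha,\beta)$ whose content code is $(c'',0)$, whose style code is an injective function of $(c',s)$, and whose cost satisfies*

$$J(f)\le\lceil\alpha(d_S+d')\rceil+\varepsilon .$$

Theorems 3.3 and 3.4 are proved in Appendix D.

Condition (3) is sharp for every $D\ge2$. If it fails, take $d_C=d'=1$. Then $\lceil\alpha D\rceil\le D-1=d_S$, so part (b) gives an encoder with $f_C\equiv0$ and cost at most $d_S+\varepsilon$. In particular, **the guarantee in (a) holds in all latent dimensions if and only if $\alpha\beta\ge1$.** The bound $d_S+1$ is also optimal, since for $d_C=1$ the style code $(c,s)$ has exactly that cost.

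The safe region contains all Lipschitz encoders with Lipschitz decoders. When $\mathcal Z$ is a compact box, it also contains every smooth encoder for which $f\circ g$ is real-analytic and injective on $\mathcal Z$. Indeed, the Łojasiewicz inequality then supplies some $\alpha>0$, and $\beta=\infty$.

## 4 Construction: Lossless Sparse Embeddings

The encoders of Theorem 3.4(b) come from the following result.

**Theorem 4.1.** *Let $1\le k<m$ be integers, $\alpha\le k/m$ and $1\le\beta<1/\alpha$. Let $P$ be an absolutely continuous probability measure on $\mathbb R^m$, and let $\varepsilon>0$. There are a compact set $K$ with $P(K)\ge1-\varepsilon$ and a $C^\beta$ map $F:\mathbb R^m\to\mathbb R^{k+4m+1}$ such that $F$ has an $\alpha$-Hölder left inverse and $F(K)\subseteq\mathbb R^k\times\{0\}$.*

The first $k$ coordinates store the points of $K$. The other coordinates vanish on $K$ and keep the map invertible elsewhere. The first $k$ coordinates are supplied by a two-sided estimate.

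**Proposition 4.2.** *Let $1\le k<m$, $p\ge m/k$ and $0<\gamma<p$. There are a compact $K\subset\mathbb R^m$ with $|K|>0$, a map $u:K\to\mathbb R^k$, and constants $c_0,C_0>0$ such that*

$$c_0|y-y'|^{p}\le|u(y)-u(y')|\le C_0|y-y'|^{\gamma}\qquad(y,y'\in K).\tag{4}$$

For $p>m/k$, recoding digits suffices. At $p=m/k$ there is no room to separate the digits. There we start from the critical space-filling maps of Badger and Palmer (2026), which give only the left inequality. We obtain the right inequality by passing to a map whose image has maximal volume. The proofs are in Appendix E.

**Corollary 4.3 (Lossless Sparse Autoencoders).** *Let $y$ have a density on $\mathbb R^m$. Among $C^\beta$ maps $F:\mathbb R^m\to\mathbb R^{5m}$ with an $\alpha$-Hölder left inverse, the infimum of $\mathbb E\|F(y)\|_0$ is $m$ if $\alpha\beta\ge1$, and $\lceil\alpha m\rceil$ otherwise.*

**Remark 4.4.** Injectivity is often enforced only through a reconstruction loss. Smooth decoders then do not remove these examples. Mollifying the left inverse of Theorem 4.1 at scale $\tau$ gives, on bounded sets, error $O(\tau^\alpha)$ and Lipschitz constant $O(\tau^{\alpha-1})$. With $\alpha=k/m$, a smooth decoder with Lipschitz constant $H$ thus reconstructs bounded data with uniform error $O(H^{-k/(m-k)})$.

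## 5 Related Works

**Content-Style Identification from Unaligned Domains.** Kong et al. (2022) and Xie et al. (2023) identify style components from $2d_S+1$ domains. Li et al. (2023) recover the style subspace from $d_S+1$ domains. These arguments use an invertible Jacobian between the true and learned latents. Timilsina et al. (2026) replace statistical independence by an orthogonality condition on the generator. Shrestha and Fu (2025), the closest work, introduced Problem (2). Our use of density ratios follows this literature. To our knowledge, the value of (2) and the regularity it requires had not been determined.

**Analog Compression and Autoencoders.** Wu and Verdú (2010) studied compression under regularity constraints. Gutman and Śpiewak (2020) treated Hölder decoders with Borel or linear encoders, using dimension bounds and Peano-type maps. The factor $\alpha$ in our lower bound has the same origin. Our encoders must in addition be $C^\beta$ and injective everywhere, and the transition at $\alpha\beta=1$ arises in this setting. Lu et al. (2025) relate active latent units to manifold dimension for Lipschitz models, the corner $\alpha=\beta=1$. Kvalheim and Sontag (2024) give topological obstructions to uniform reconstruction. We apply an obstruction of that kind near a density point.

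**Space-Filling Maps.** Shchepin (2010) constructed Hölder surjections $[0,1]^k\to[0,1]^m$ of every exponent below $k/m$. Badger and Palmer (2026) attained $k/m$ using the lattice bijections of Stong (1998), solving a problem of Arnold; see also Shchepin (2026). Proposition 4.2 adds control of a right inverse. Our compactness argument is in the spirit of David and Semmes (1997). Extending a function with zero derivatives from a fractal goes back to Whitney (1935), and our auxiliary coordinates adapt the embedding of Assouad (1983).

## 6 Worked Examples

Take $g=\mathrm{id}$, $d_C=1$, $d_S=10$ and $\hat d_S=128$. Let the content be Gaussian, and use eleven Gaussian styles satisfying Assumption 3.1. The table lists exact infima.

| Encoder class | All feasible encoders | Those that fail to identify the style |
|---|---|---|
| $\alpha=1,\ \beta=1$ | 10 | 11 |
| $\alpha=0.95,\ \beta=1$ | 10 | 11 |
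| $\alpha=10/11,\ \beta=1$ | 10 | 10 |
| $\alpha=1/2,\ \beta=2$ | 10 | 11 |
| $\alpha=1/2,\ \beta=1.99$ | 5 | 6 |
| $\alpha=0.45,\ \beta=2$ | 5 | 5 |
| $C^\infty$ and injective | 1 | 1 |

The last row is Theorem 3.2. In the other rows, the middle column is Theorem 3.3. The last column follows from Lemmas D.1 and D.2, matched by Theorem 3.4(b) or by the style code $(c,s)$.

## 7 Conclusion

We computed the value of sparse latent distribution matching across the Hölder classes. Differentiability and injectivity are not enough for it to measure the style dimension. The condition $\alpha\beta\ge1$ is necessary and sufficient for a guarantee that holds in all latent dimensions.

**Limitations.** The results concern population distributions, exact constraints and the $\ell_0$ cost. They do not show that gradient training finds our encoders. Assumption 3.1 requires at least $d_S+1$ domains. The width $5D$ is not optimized. When $d_C\ge2$ and (3) fails, we have not determined the exact cost of the cheapest leaking encoder.

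---

# Supplementary Material

## A Preliminaries

### A.1 Notation

Write $\beta=\ell+\theta$ with $\ell$ an integer and $0<\theta\le1$. A map is $C^\beta$ if it has $\ell$ continuous derivatives and those of order $\ell$ are $\theta$-Hölder on bounded sets. We write $\Sigma_k$ for the $k$-sparse vectors in $\mathbb R^{\hat d_S}$, and $P_n$ for the law of $(c,s^{(n)})$. Each $P_n$ is equivalent to Lebesgue measure on $\mathcal Z$. The symbol $\lesssim$ hides constants independent of the points and scales being compared.

We work in latent coordinates, with $h=(h_C,h_S)=f\circ g$. For $f\in\mathcal F(\alpha,\beta)$, the map $h$ is $C^\beta$. The map $\xi=(\xi_C,\xi_S)=g^\dagger\circ q$ is $\alpha$-Hölder and satisfies $\xi\circ h=\mathrm{id}$ on $\mathcal Z$.

### A.2 Useful Facts

**(F1) Hausdorff dimension.** An $\alpha$-Hölder map multiplies dimension by at most $1/\alpha$. For nonempty Borel sets, $\dim(A\times B)\ge\dim A+\dim B$ and $\dim(A\times\mathbb R^k)=\dim A+k$ (Mattila, 1995, Ch. 8). A connected set with two distinct points has dimension at least $1$.

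**(F2) Large fibers.** A continuous map from a closed $D$-cube of side $\rho$ to a set of dimension less than $D$ has a fiber of diameter at least $\rho$.

Otherwise, by compactness, each image point has a neighborhood whose preimage has diameter below $\rho$. Covering dimension is at most Hausdorff dimension, so these neighborhoods have a finite open refinement of multiplicity at most $D$. Its pullback contradicts Lebesgue's covering theorem: a finite open cover of the cube, no member of which meets two opposite faces, has multiplicity at least $D+1$ (Hurewicz and Wallman, 1941).

**(F3) Whitney extension** (Stein, 1970, Ch. VI). Let $K\subset\mathbb R^m$ be compact and nonempty. There is a function $\Delta$, smooth off $K$, with

$$\mathrm{dist}(\cdot,K)\le\Delta\lesssim\mathrm{dist}(\cdot,K),\qquad|\partial^\nu\Delta|\lesssim_\nu\Delta^{1-|\nu|}\ \text{ off }K.$$

Suppose that $\gamma>1$ is not an integer and $|u(y)-u(y')|\lesssim|y-y'|^\gamma$ on $K$. Extending the jet $(u,0,\dots,0)$ gives $U\in C^\gamma(\mathbb R^m)$ with $|U(y)-u(e)|\le C_1|y-e|^\gamma$ for all $y\in\mathbb R^m$ and $e\in K$.

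**(F4) The style code is sufficient.** Let $f$ be continuous and feasible. Then $h_\#P_n=\mu\otimes\nu_n$ for a common $\mu$, and $\nu_n\ll\nu_1$. Put $\Lambda=(d\nu_n/d\nu_1)_{n\ge2}$. The map $h|_{\mathcal Z}$ has a Borel inverse on its image, so it preserves density ratios. Hence

$$L(s)=\Lambda(h_S(c,s))\quad\text{for almost every }(c,s)\in\mathcal Z.\tag{5}$$

## B Detailed Discussion of the Existing Guarantee

Theorem 3.4 of Shrestha and Fu (2025) states that differentiable minimizers of (2) identify both content and style. It differs from our results in three ways.

*The variability assumption.* They require every positive-probability set not of the form $B\times\mathcal S$ to have different probabilities in some two domains. Read literally, this cannot hold for finitely many domains with densities. Lyapunov's convexity theorem gives a set $T\subset\mathcal S$ of probability $1/2$ in every domain, and $\mathcal C\times T$ violates the requirement.

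*The dimension count.* Their proof uses variability only to show that $h_C$ does not depend on $s$. Our encoders in Theorems 3.2(a) and 3.4(b) have that property, so a weaker reading of the assumption would not exclude them. The proof then derives $\|h_S\|_0\ge d_S$ almost everywhere, by asserting that a certain set of positive measure contains a ball. Theorem 3.2(a) is a counterexample to this step.

*The content.* Let $c$ be standard Gaussian with $d_C\ge2$, and let $R(s)$ be a nonconstant smooth family of rotations. Then $(R(s)c,s)$ is a feasible diffeomorphism of cost $d_S$. This is the familiar ambiguity of Hyvärinen and Pajunen (1999). The homeomorphism in our Theorem 3.4(a) must therefore be allowed to depend on $s$.

## C Proof of Theorem 3.2

**Proof Outline.** One smooth function can separate the points of a Cantor set of large probability. It cannot separate almost all points of an open set in dimension two or more.

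**Part (a).** Let $P=\frac1N\sum_nP_n$. From a large closed cube in $\mathbb R^D$, remove thin open slabs around all hyperplanes $\{z_i=t\}$ with $t$ rational. This leaves a compact totally disconnected set $K$, and we can arrange $P(K)\ge1-\varepsilon/(D+2)$.

Choose compactly supported smooth functions $\phi_1,\phi_2,\dots$ that are $\{0,1\}$-valued on $K$ and separate its points. Choose $a_j>0$ with $a_{j+1}\le a_j/3$ and $a_j\|\phi_j\|_{C^j}\le2^{-j}$. Then $u=\sum_ja_j\phi_j$ is smooth. It is injective on $K$ because $\sum_{i>j}a_i<a_j$.

Let $\psi\ge0$ be a smooth function with zero set exactly $K$. Define

$$h_C=0,\qquad h_S(z)=\big(u(z),\ \psi(z),\ \psi(z)z,\ 0,\dots,0\big).$$

If $\psi(z)>0$, we recover $z$ by division. If $\psi(z)=0$, we recover it from $u(z)$. Thus $f=h\circ g^\dagger$ is feasible. At most one coordinate is active on $K$ and at most $D+2$ elsewhere, so $J(f)\le1+\varepsilon$.

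**Part (b).** By Assumption 3.1, countably many neighborhoods on which $L$ is injective cover almost all of $\mathcal S$. The level sets of $L$ are therefore null. By (5), $h_S\ne0$ almost everywhere, so $J(f)\ge1$.

Suppose $J(f)=1$. The set $\{\|h_S\|_0\ge2\}$ is null and relatively open in $\mathcal Z$, hence empty. Fix $c$ such that, for almost every $s$, equation (5) holds and $h_S(c,s)\neq0$. There is an open cube $W\subset\mathcal S$ on which $L$ is injective and one coordinate $\phi$ of $h_S(c,\cdot)$ never vanishes. The other coordinates vanish on $W$. By (5), $\phi$ is injective on a set $W_0\subseteq W$ of full measure.

Since $\phi$ is differentiable, $W_0$ is a countable union of measurable sets on which $\phi$ is Lipschitz (Federer, 1969, 3.1.8). The coarea formula and $d_S\ge2$ give

$$\int_{W_0}|\nabla\phi|=\int_{\mathbb R}\mathcal H^{d_S-1}\big(W_0\cap\phi^{-1}(t)\big)\,dt=0.$$

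So on almost every axis-parallel segment in $W$, the function $\phi$ is everywhere differentiable with derivative zero almost everywhere. It is constant on these segments (Rudin, 1987, Theorem 7.21), and hence on $W$ by continuity. This contradicts injectivity on $W_0$. ∎

## D Proofs of Theorems 3.3 and 3.4

**Proof Outline.** Step 1 shows that the set of codes is a product, and that leakage removes a full dimension from its content factor. Step 2 bounds the sparsity in terms of that dimension. Step 3 combines these bounds with Theorem 4.1.

### Step 1: Product structure

**Lemma D.1.** *Let Assumption 3.1 hold, let $f\in\mathcal F(\alpha,\beta)$ be feasible, and put $\hat{\mathcal C}=h_C(\mathcal Z)$.*

1. *There is an $\alpha$-Hölder map $\sigma$ with $\sigma(h_S(c,s))=s$ on $\mathcal Z$.*
2. *We have $\dim\hat{\mathcal C}\le d_C$. If $f$ does not identify the style, then $\dim\hat{\mathcal C}\le d_C-1$.*
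3. *If $f$ identifies the style, each $h_C(\cdot,s)$ is a homeomorphism from $\mathcal C$ onto $\hat{\mathcal C}$.*

*Proof.* The set $h(\mathcal Z)=\{w:\xi(w)\in\mathcal Z,\ h(\xi(w))=w\}$ is closed. It is therefore the support of $h_\#P_1=\mu\otimes\nu_1$. Hence

$$h(\mathcal Z)=\hat{\mathcal C}\times\hat{\mathcal S},\qquad\hat{\mathcal C}=\operatorname{supp}\mu,\quad\hat{\mathcal S}=\operatorname{supp}\nu_1.$$

By (5), $L(\xi_S(a,b))=L(\xi_S(a',b))$ for $\mu\otimes\mu\otimes\nu_1$-almost every $(a,a',b)$. By continuity, this holds throughout $\hat{\mathcal C}\times\hat{\mathcal C}\times\hat{\mathcal S}$.

Let $b=h_S(c,s)$. The set $\xi_S(\hat{\mathcal C}\times\{b\})$ is connected and contains $s$, and $L$ is constant on it. If $L$ is injective near $s$, then $s$ is isolated in this set, so the set is $\{s\}$. Such $s$ are dense. By continuity,

$$\xi_S(a,h_S(c,s))=s\qquad\text{for all }a\in\hat{\mathcal C},\ (c,s)\in\mathcal Z.\tag{6}$$

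Fixing $a$ and setting $\sigma=\xi_S(a,\cdot)$ proves claim 1.

Let $T_s=h_S(\mathcal C\times\{s\})$, a connected set. Every point of $\hat{\mathcal C}\times T_s$ lies in $h(\mathcal Z)$, and by (6) its preimage has style $s$. Thus

$$h(\mathcal C\times\{s\})=\hat{\mathcal C}\times T_s.$$

Since $h$ is locally Lipschitz, (F1) gives $\dim\hat{\mathcal C}+\dim T_s\le d_C$. If some $T_s$ has two points, then $\dim\hat{\mathcal C}\le d_C-1$. Otherwise $h_S(c,s)=\delta(s)$ with $\sigma\circ\delta=\mathrm{id}$, so $f$ identifies the style. In that case $h_C(\cdot,s)$ maps onto $\hat{\mathcal C}$ and has the continuous inverse $\xi_C(\cdot,\delta(s))$. ∎

### Step 2: Counting active coordinates

The next lemma uses neither the distributional constraints nor Assumption 3.1.

**Lemma D.2.** *Let $h$ be $C^\beta$ with an $\alpha$-Hölder left inverse $\xi$ on $\mathcal Z$, and put $\hat{\mathcal C}=h_C(\mathcal Z)$. Let $k$ be an integer such that $E=\{z\in\mathcal Z:\|h_S(z)\|_0\le k\}$ has positive measure. Then*

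$$\dim\hat{\mathcal C}+k\ge\alpha D.$$

*If $\alpha\beta\ge1$ or $E=\mathcal Z$, then $\dim\hat{\mathcal C}+k\ge D$.*

*Proof.* We have $E\subseteq\xi(\hat{\mathcal C}\times\Sigma_k)$ and $\dim E=D$, so (F1) gives the first bound. If $E=\mathcal Z$, then $h$ maps a cube injectively into $\hat{\mathcal C}\times\Sigma_k$, and (F2) gives the second.

Now let $\alpha\beta\ge1$. Lowering $\beta$, we may assume $\beta=1/\alpha$. There are finitely many support patterns. So, after reordering coordinates, $h_S=(w,v)$, where $w$ has at most $k$ coordinates and $v$ vanishes on a subset of $\mathcal Z$ of positive measure.

The derivative of a continuously differentiable function vanishes at the density points of its zero set. Apply this $\lceil\beta\rceil-1$ times. We obtain a set $E'\subseteq\mathcal Z$ of positive measure on which $v$ and all its derivatives of order less than $\beta$ vanish. Taylor's theorem gives $|v(z)|\lesssim\mathrm{dist}(z,E')^\beta$ locally.

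Let $z_0$ be a density point of $E'$ in the interior of $\mathcal Z$, and let $Q_\rho$ be the cube of side $\rho$ centered at $z_0$. By density, $\sup_{Q_\rho}\mathrm{dist}(\cdot,E')=o(\rho)$. Hence

$$\sup_{Q_\rho}|v|=o(\rho^\beta).$$

Suppose $\dim\hat{\mathcal C}+k<D$. Applying (F2) to $(h_C,w)$ gives $z,z'\in Q_\rho$ with $|z-z'|\ge\rho$ whose codes differ only in $v$. For small $\rho$,

$$\rho\le|\xi(h(z))-\xi(h(z'))|\lesssim|v(z)-v(z')|^\alpha=o(\rho^{\alpha\beta})=o(\rho),$$

a contradiction. ∎

### Step 3: Combining the bounds

**Theorem 3.4(b).** Put $m=d_S+d'$ and $k=\lceil\alpha m\rceil$. If $k=m$, let $F$ be the identity. Otherwise take $F$ from Theorem 4.1, for the average law of $(c',s^{(n)})$ and exceptional probability $\varepsilon/(5m)$. It has at most $5m\le\hat d_S$ coordinates.

Set $h_C=(c'',0)$, $h_S=(F(c',s),0)$ and $f=h\circ g^\dagger$. This encoder is feasible, since $c''$ has the same law in all domains and is independent of $(c',s^{(n)})$. Inverting $F$ and applying $g$ gives an $\alpha$-Hölder decoder. Finally, $J(f)\le k+\varepsilon$.

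**Theorem 3.4(a).** If $J(f)<d_S+1$, then $\{\|h_S\|_0\le d_S\}$ has positive measure. Under (3), Lemma D.2 gives $\dim\hat{\mathcal C}+d_S>D-1$, that is, $\dim\hat{\mathcal C}>d_C-1$. Claims 2 and 3 of Lemma D.1 finish the proof.

**Theorem 3.3.** The upper bounds come from the true encoder and from Theorem 3.4(b) with $d'=0$.

For the lower bounds, let $f\in\mathcal F(\alpha,\beta)$ be feasible. If $\|h_S(c,s)\|_0\le k$, then $s\in\sigma(\Sigma_k)$, a set of dimension at most $k/\alpha$. This set is null when $k<\alpha d_S$. Hence $\|h_S\|_0\ge\lceil\alpha d_S\rceil$ almost everywhere. If $\alpha\beta\ge1$, Lemma D.2 and $\dim\hat{\mathcal C}\le d_C$ improve this to $\|h_S\|_0\ge d_S$ almost everywhere. This proves the formula for $V$.

If $f$ is a minimizer, these pointwise bounds force $\|h_S\|_0=V$ almost everywhere. The relatively open set $\{\|h_S\|_0>V\}$ is then empty, so Lemma D.2 gives $\dim\hat{\mathcal C}+V\ge D$. Since $\dim\hat{\mathcal C}\le d_C$ and $V\le d_S$, both are equalities. By Lemma D.1, $f$ identifies the style. Conversely, if $V=d_S$, the true encoder is a minimizer. ∎

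**Corollary 4.3.** The lower bounds are Lemma D.2 with $\mathcal Z=\mathbb R^m$ and $h_C\equiv0$. The upper bounds come from Theorem 4.1 or the identity map. ∎

## E Proofs of Proposition 4.2 and Theorem 4.1

### E.1 Proposition 4.2 for $p>m/k$

Choose an integer $b$ so large that $B=b^p$ satisfies $\lfloor B/2\rfloor^k\ge b^m$. Fix an injection

$$\iota:\{0,\dots,b-1\}^m\to\{0,\dots,\lfloor B/2\rfloor-1\}^k.$$

Let $K$ consist of the $y\in[0,1]^m$ whose coordinates all lie at distance at least $b^{-j}/(4mj^2)$ from $b^{-j}\mathbb Z$, for every $j\ge1$. It is compact, and $|K|\ge1-\frac12\sum_jj^{-2}>0$.

For $y\in K$ with base-$b$ digit vectors $y_1,y_2,\dots$, put $u(y)=\sum_j2\iota(y_j)B^{-j}$. The entries of $2\iota$ are even integers in $[0,B-2]$. So if $y$ and $y'$ first differ at digit $j$,

$$B^{-j}\le\|u(y)-u(y')\|_\infty\le B^{1-j},\qquad\frac{b^{-j}}{4mj^2}\le\|y-y'\|_\infty\le b^{1-j}.$$

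Since $\gamma<p$, these inequalities imply (4). ∎

### E.2 Proposition 4.2 for $p=m/k$

Put $a=k/m$ and $I=[0,1]^k$. We use the following result, which is classical for $k=1$.

> **Theorem** (Badger and Palmer, 2026; see also Shchepin, 2026). For integers $m>k\ge1$, there is a $(k/m)$-Hölder surjection from $[0,1]^k$ onto $[0,1]^m$.

**Proof Outline.** A map whose image has maximal volume is extremal on every subcube. Compactness then shows that the images of distinct subcubes rarely come close. We delete the places where they do.

**Step 1: Extremal maps.** Let $\mathcal G$ be the set of maps $G:I\to\mathbb R^m$ with $G(0)=0$ and $|G(x)-G(x')|\le\|x-x'\|_\infty^a$. It is compact in the uniform norm. Write $A^{+\rho}$ for the closed $\rho$-neighborhood of $A$. For compact $A$, we have $|A^{+\rho}|\downarrow|A|$ as $\rho\downarrow0$, so $G\mapsto|G(I)|$ is upper semicontinuous. It therefore attains a maximum $M$, and the set $\mathcal G^*$ of maximizers is compact. The cited theorem gives $M>0$.

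For a subcube $Q=x_Q+\ell I$, the rescaled map

$$G_Q(x)=\ell^{-a}\big(G(x_Q+\ell x)-G(x_Q)\big)$$

lies in $\mathcal G$. Since $am=k$, this gives $|G(Q)|\le M\ell^{k}$. For $G\in\mathcal G^*$ and a subdivision of $I$ into equal closed cubes,

$$M=|G(I)|\le\sum_Q|G(Q)|\le M.$$

Equality holds throughout. Thus every $G_Q$ lies in $\mathcal G^*$, and the images of distinct cubes overlap in null sets.

Next,

$$\omega(\rho):=\sup_{G\in\mathcal G^*}\big|G(I)^{+\rho}\setminus G(I)\big|\longrightarrow0\qquad(\rho\to0).\tag{7}$$

To see this, take any $\rho_i\to0$ and $G_i\in\mathcal G^*$, and pass to a subsequence with $G_i\to G\in\mathcal G^*$. For fixed $\rho>0$, eventually $G_i(I)^{+\rho_i}\subseteq G(I)^{+\rho}$. So the limit superior of $|G_i(I)^{+\rho_i}|-M$ is at most $|G(I)^{+\rho}|-M$, which tends to zero with $\rho$.

**Step 2: Counting close pairs.** Fix $G\in\mathcal G^*$ and an integer $b\ge2$, to be chosen. *Level-$j$ cubes* are the closed grid cubes of side $b^{-j}$. Their images have diameter at most $r_j=b^{-aj}$ and volume $Mr_j^m=Mb^{-kj}$. Call an ordered pair $(Q,Q')$ of distinct level-$j$ cubes *close* if $\mathrm{dist}(G(Q),G(Q'))\le r_j$.

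The images of all close partners of $Q$ lie in one ball of radius $3r_j$. Comparing volumes, $Q$ has at most $\kappa$ close partners, where $\kappa$ is the volume of a ball of radius $3$ divided by $M$. This number does not depend on $b$.

Let $R\ne R'$ be level-$j$ cubes. Suppose a child $Q$ of $R$ is close to a child of $R'$. Then, up to a null set,

$$G(Q)\subseteq G(R')^{+2r_{j+1}}\setminus G(R').$$

Because $G_{R'}\in\mathcal G^*$, the right side has volume at most $r_j^m\,\omega(2b^{-a})$. So there are at most $b^k\omega(2b^{-a})/M$ such children $Q$. By (7), we can fix $b$ with $\kappa\,\omega(2b^{-a})/M\le1/2$. Then each pair $R\ne R'$ has at most $b^k/2$ close pairs of children.

The parents of a close pair are either equal or close. By induction on $t$, the number of close pairs at level $j+t$ whose level-$j$ ancestors are distinct is at most

$$\kappa\,b^{kj}(b^k/2)^t.\tag{8}$$

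**Step 3: Removing the close pairs.** Let $\eta=p/\gamma-1>0$ and $n(j)=j+\lceil\eta j\rceil$. Let $B_j$ be the union of the level-$n(j)$ cubes that have a close partner with a different level-$j$ ancestor. By (8),

$$|G(B_j)|\le M\kappa\,2^{-\eta j}.$$

Choose $j_0$ with $\sum_{j\ge j_0}\kappa2^{-\eta j}<1$. Then $G(I)\setminus\bigcup_{j\ge j_0}G(B_j)$ contains a compact set $K$ of positive measure. For $y\in K$, let $u(y)$ be any preimage of $y$ under $G$. The Hölder bound on $G$ gives the left inequality of (4).

For the right inequality, let $y,y'\in K$ satisfy $0<|y-y'|\le r_{n(j_0)}$. Take the largest $j\ge j_0$ with $|y-y'|\le r_{n(j)}$. Choose level-$n(j)$ cubes containing $u(y)$ and $u(y')$. They are equal or close. Since $y\notin G(B_j)$, they have the same level-$j$ ancestor, so

$$\|u(y)-u(y')\|_\infty\le b^{-j}.$$

By maximality of $j$,

$$|y-y'|>r_{n(j+1)}\gtrsim b^{-a(1+\eta)j}=b^{-j/\gamma}.$$

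These two bounds give the right inequality of (4). For $|y-y'|>r_{n(j_0)}$, it holds because $u$ is bounded. ∎

### E.3 Proof of Theorem 4.1

**Step 1: The active coordinates.** Put $p=1/\alpha\ge m/k$, and choose a non-integer $\gamma\in(\beta,p)$. Take $K$ and $u$ from Proposition 4.2.

We first arrange $P(K)\ge1-\varepsilon$. Fix a cube $Q_0$ with $P(Q_0)\ge1-\varepsilon/2$. By the density theorem, there are cubes in which $K$ has relative measure arbitrarily close to $1$. Rescale $K$ so that such a cube becomes $Q_0$. By absolute continuity of $P$, we can ensure $P(Q_0\setminus K)\le\varepsilon/2$. Rescaling changes only the constants in (4).

Let $U$, $C_1$ and $\Delta$ be given by (F3) for this $K$ and $u$.

**Step 2: The auxiliary coordinates.** Put $\lambda(\rho)=\max\{\rho,\rho^{\gamma/p}\}$, and fix $A\ge4$ with $A^p\ge2^{p+2}C_1/c_0$. Let $\chi$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-3/4,3/4]$. Let $\Theta(y)=(\cos y_i,\sin y_i)_{i\le m}\in\mathbb R^{2m}$. It satisfies

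$$|\Theta(y)-\Theta(y')|\ge\tfrac2\pi|y-y'|\qquad\text{when }|y-y'|\le\pi.$$

For $i\in\{0,1\}$ and $y\notin K$, define

$$w_i(y)=\sum_{j\in\mathbb Z,\ j\equiv i\ (\mathrm{mod}\ 2)}2^{j\gamma}\,\chi\big(\log_2\Delta(y)-j\big)\,\Theta\!\left(\frac{y}{A\lambda(2^j)}\right).$$

At each point, at most one term of each sum is nonzero. Set $v=(\Delta^\gamma,w_0,w_1)$ off $K$ and $v=0$ on $K$. Let $F=(U,v)$. It has $k+4m+1$ coordinates, and $F(K)\subseteq\mathbb R^k\times\{0\}$.

**Step 3: Smoothness.** On the support of the $j$th term, $\Delta$ is comparable to $2^j$. Also $\lambda(2^j)\ge2^j$. Hence (F3) and the product rule give, off $K$,

$$|\partial^\nu v|\lesssim_\nu\mathrm{dist}(\cdot,K)^{\gamma-|\nu|}.\tag{9}$$

By induction on the order, the derivatives of order less than $\gamma$ exist on $K$, vanish there, and are continuous.

Those of order $\lfloor\gamma\rfloor$ are $(\gamma-\lfloor\gamma\rfloor)$-Hölder. If $|y-y'|\le\frac12\mathrm{dist}(y,K)$, this follows from the mean value theorem and (9) at the next order. Otherwise both points lie within $3|y-y'|$ of $K$, and (9) bounds each value separately. Thus $F\in C^\gamma\subseteq C^\beta$.

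**Step 4: Separation.** We show that $|F(y)-F(y')|\gtrsim|y-y'|^p$ on every bounded set. Put $t=|y-y'|$, and assume $\rho:=\Delta(y)\ge\Delta(y')$. We always have $\rho^\gamma\le\lambda(\rho)^p$. On a bounded set we also have $\lambda(\rho)^p\lesssim\rho^\gamma$.

*Case 1: $t\ge A\lambda(\rho)$.* Take nearest points of $K$ to $y$ and $y'$. They are at distance at least $t-2\rho\ge t/2$ from each other. By (4), (F3) and the choice of $A$,

$$|U(y)-U(y')|\ge c_0(t/2)^p-2C_1\rho^\gamma\ge\big(c_02^{-p}-2C_1A^{-p}\big)t^p\ge c_02^{-p-1}t^p.$$

*Case 2: $t<A\lambda(\rho)$ and $\Delta(y')<2^{-1/4}\rho$.* Then

$$\Delta(y)^\gamma-\Delta(y')^\gamma\gtrsim\rho^\gamma\gtrsim\lambda(\rho)^p\gtrsim t^p.$$

*Case 3: $t<A\lambda(\rho)$ and $\Delta(y')\ge2^{-1/4}\rho$.* Let $j$ be an integer nearest to $\log_2\rho$, and let $i$ be its parity. The $j$th cutoff equals $1$ at both points, so $w_i$ consists of that term alone. Moreover, $t/(A\lambda(2^j))\le\sqrt2<\pi$. Therefore

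$$|w_i(y)-w_i(y')|\ge\frac2\pi\,\frac{2^{j\gamma}\,t}{A\lambda(2^j)}\gtrsim\frac{\rho^\gamma t}{\lambda(\rho)}\gtrsim\lambda(\rho)^{p-1}t\gtrsim t^p.$$

**Step 5: The decoder.** By Step 4, $F$ is injective. Since $\Delta(y)\to\infty$ as $|y|\to\infty$, bounded sets have bounded preimages under $F$. Hence $F^{-1}$ is $\alpha$-Hölder on bounded subsets of $F(\mathbb R^m)$.

Cover the code space by a locally finite family of balls. For each ball, extend the restriction of $F^{-1}$ to an $\alpha$-Hölder map on the whole space, coordinate by coordinate, using McShane's extension theorem. Use the zero map if the ball misses the image. Combining these extensions with a subordinate smooth partition of unity gives the required left inverse. ∎
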